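\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\FF}{\mathfrak{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Gal}{Gal}
\renewcommand{\labelenumi}{{\it(\roman{enumi})}}

\title{Root distributions of non-central Wishart matrices with general covariance: holonomic rank and non-existence of closed formulas}
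\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A second order holonomic system is found for the distribution functions of the ordered eigenvalues of a real or complex non-central Wishart matrix of size $m$ with $n\ge m$ degrees of freedom, when both the covariance and the mean are free parameters. For the largest and the smallest eigenvalue the system has minimal rank. This rank is the number of solutions of a cubic matrix equation, and it grows as $\exp\Theta(m^2)$. For $m\ge2$, no formula valid on an open set of parameters builds any of these distribution functions from algebraic operations, indefinite integrals and solutions of linear differential equations of order less than $2m$. The least sufficient order is also $\exp\Theta(m^2)$.
\end{abstract}

\section{Introduction}

The roots (eigenvalues) of Wishart matrices determine the power of classical multivariate tests and the outage probability of multi-antenna channels. Both applications call for a non-zero mean together with a non-scalar covariance. This paper determines which differential equations govern the root distributions in that generality, and whether they can be solved in classical functions.

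Let $\Xi$ be an $n\times m$ matrix, $n\ge m$, whose rows are independent real or circularly symmetric complex Gaussian vectors with covariance $\Sigma>0$. Let $V$ be its mean. The matrix $\Xi^*\Xi$ has the {\em non-central Wishart distribution}. We denote its roots by $\ell_1\ge\dots\ge\ell_m$.

Two special cases are well understood. For $V=0$, the probability $\Pr(\ell_1\le x)$ is an elementary multiple of a hypergeometric function of matrix argument. In the real case, Muirhead's system \cite{Muirhead} of rank $2^m$ for that function is the basis of the holonomic gradient method of Hashiguchi et al.\ \cite{HNTT}. For complex data and $\Sigma=I$, Kang and Alouini \cite{KA} expressed $\Pr(\ell_1\le x)$ by an $m\times m$ determinant with the entries
\begin{equation}\label{eq:KA}
\int_0^x t^{\,n-j}e^{-t}\,{}_0F_1(n-m+1;\lambda_it)\,dt,
\end{equation}
where the $\lambda_i$ are the roots of $V^*V$. From this formula, Vidunas and Takemura \cite{VT} obtained for the density a system of rank $2\cdot m!\cdot3^{m-1}$ that factorizes into ordinary equations of orders $2$ and $3$. They also bounded the minimal rank by $3^m-1$. Danufane et al.\ \cite{DOTS} applied the holonomic gradient method to the entries (\ref{eq:KA}).

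For general $\Sigma$ and $V$ there are series in the invariant polynomials of Davis \cite{Davis}, which are hard to evaluate. Dharmawansa and McKay \cite{DM} simplified them for complex data with a mean of rank one in special dimensions, and posed the problem of finding tractable formulas for more general parameters. Takayama et al.\ \cite{TJKZ} approximated the real case by an expected Euler characteristic, and found a differential equation for this approximation when $m=n=2$.

In \S\ref{sec:main} we state a system for all $m,n,\Sigma,V$ and identify its exact rank. In \S\ref{sec:closed} we state that for $m\ge2$ there is no formula of Kang--Alouini type, and no reduction to equations of low order. The later sections contain the proofs.

\section{Setting and the contributions}

Put $\theta=\frac12$ in the real case and $\theta=1$ in the complex case. Let $\VV$ be the space of complex symmetric $m\times m$ matrices in the real case, and of all complex $m\times m$ matrices in the complex case. We set
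\[
\nu=\theta n,\qquad p=\theta(m-1)+1,\qquad d=\dim\VV=mp .
\]
In the real case ``Hermitian'' means real symmetric. The gradient $\partial_Xf\in\VV$ is defined by $df=\tr(\partial_Xf\,dX)$.

\subsection{The distribution functions}

We normalize the data by
\begin{equation}\label{eq:param}
Y=\sqrt\theta\,\Xi\Sigma^{-1/2},\quad M=\sqrt\theta\,V\Sigma^{-1/2},\quad
X=\theta x\Sigma^{-1},\quad \Lambda=M^*M .
\end{equation}
Then $Y$ has the density $\pi^{-\nu m}e^{-|Y-M|^2}$, with the Frobenius norm. By the law of inertia, $\Pr(\ell_j\le x)$ equals
\[
F_j(X,\Lambda)=\Pr\big(X-Y^*Y\text{ has fewer than $j$ negative eigenvalues}\big).
\]
This function is real analytic for $X>0$, $\Lambda>0$. Indeed, one may take for $M$ the matrix $\Lambda^{1/2}$ padded with zero rows, and the substitution $Y\mapsto YX^{1/2}$ makes the domain of integration constant.

We write $\xi=(X,\Lambda)$, and $K=\CC(\xi)$ for the field of rational functions on $\VV\times\VV$. The {\em holonomic rank} of a function is the dimension over $K$ of the span of all its partial derivatives. It is the least size of a Pfaffian system over $K$ that contains the function as a component.

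\subsection{Main results}\label{sec:main}

In the following matrix products, colons mean that in each entry all differentiations are performed before the multiplications by entries of $X$ and $\Lambda$.

\begin{theorem}\label{th:system}
Let $n\ge m$. The functions $F_1,\dots,F_m$ are annihilated by all entries of
\begin{align*}
\cA&=\partial_X\partial_\Lambda+\partial_X+\partial_\Lambda,\\
\cB&={:}\,\partial_XX+\nu\,\partial_\Lambda+\partial_\Lambda\Lambda(I+\partial_\Lambda)\,{:},\\
\cB'&={:}\,X\partial_X+\nu\,\partial_\Lambda+(I+\partial_\Lambda)\Lambda\partial_\Lambda\,{:}.
\end{align*}
\end{theorem}

The trace of $\cB$ is the counterpart of the operator in \cite[Theorem 2.2]{VT}.

For generic $\xi\in\VV\times\VV$, let $R_m$ be the number of solutions $W\in\VV$ of
\begin{equation}\label{eq:cubic}
(W-I)(WXW-\Lambda)=(WXW-\Lambda)(W-I)=0 .
\end{equation}
Let $N_{m,k}$ count the solutions with $\rank(W-I)=k$. These numbers are finite by Lemma \ref{lm:generic}. We add a superscript $\RR$ or $\CC$ when the two cases must be distinguished.

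\begin{theorem}\label{th:rank}
Let $n\ge m$. The system of Theorem \ref{th:system} is holonomic of rank $R_m$. Over $K$, it generates the whole annihilator of $F_1$, and also that of $F_m$. Thus $F_1$ and $F_m$ have holonomic rank exactly $R_m$.
\end{theorem}

\begin{theorem}\label{th:growth}
In both the real and the complex case:
\begin{enumerate}
\item $N_{m,0}=1$, $N_{m,1}=m^2+m$ and $N_{m,m}=2^m$. In particular $R_1=3$ and $R_2=11$.
\item $\max\big\{3^m,\ (4/3)^{\lfloor m/18\rfloor^2}\big\}\le R_m\le3^{d}$. Hence $R_m=\exp\Theta(m^2)$.
\end{enumerate}
\end{theorem}

These theorems are proved in Section \ref{sec:proofs}. We have no closed expression for $R_m$ in general, and the constants in {\it(ii)} are not optimized.

\subsection{Closed formulas}\label{sec:closed}

Now we regard $\Pr(\ell_j\le x)$ as a function of $x$, with the real coordinates of $\Sigma,V$ as parameters. Take a small complex polydisc around any point with $x>0$, $\Sigma>0$. Let $C$ be the field of all meromorphic functions on it that do not depend on $x$. A function is {\em solvable in order $r$} if, on some such polydisc, it lies in the last member of a chain
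\[
C(x)=K_0\subset K_1\subset\dots\subset K_L
\]
of fields of meromorphic functions, where each $K_{i+1}$ is obtained from $K_i$ by adjoining either
\begin{itemize}
\item an algebraic element, or
\item a solution, with its $x$-derivatives, of a homogeneous linear differential equation in $x$ of order at most $r$ with coefficients in $K_i$.
\end{itemize}
The length of the chain is not restricted. Order $2$ already allows exponentials, indefinite integrals in $x$, and Bessel, Kummer and Gauss functions, nested arbitrarily and combined in determinants or Pfaffians of any size. The Kang--Alouini formula has this form.

\begin{theorem}\label{th:closed}
Let $n\ge m\ge2$ and $1\le j\le m$, in the real or the complex case. If the distribution function or the density of $\ell_j$ is solvable in order $r$, then
\begin{equation}\label{eq:rbound}
r^2\ge2^{k+1}N_{m-k,k}+2\qquad\text{for all }1\le k\le m/2 .
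\end{equation}
In particular, $r\ge2m$ and $r^2\ge(4/3)^{\lfloor m/30\rfloor^2}$.
\end{theorem}

The proof occupies Section \ref{sec:galois}. Order $R_m$ suffices by Theorem \ref{th:rank}, so the least possible order is $\exp\Theta(m^2)$. The theorem concerns formulas valid on an open set of parameters. It does not exclude formulas for special families, such as means of rank one, nor infinite series or general definite integrals.

\subsection{Auxiliary critical points}

For $Z\in\VV$ we always write $W=I+Z$ and $U=W^{-1}-I$. Let
\[
\varphi(Z)=\tr(XZ+\Lambda U),\qquad O_k=\{Z\in\VV:\ \rank Z=k,\ \det W\ne0\}.
\]
The variety $O_k$ is smooth and irreducible. Its tangent vectors at $Z$ are the $\eta\in\VV$ that map $\ker Z$ into the image of $Z$. The gradient of $\varphi$ is $P=X-W^{-1}\Lambda W^{-1}$, so $Z$ is a critical point of $\varphi|_{O_k}$ if and only if
\begin{equation}\label{eq:crit}
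ZP=PZ=0 .
\end{equation}
Since $WPW=WXW-\Lambda$, this is equivalent to (\ref{eq:cubic}). If $\Lambda$ is invertible, no solution of (\ref{eq:cubic}) is singular, because $Wu=0$ would give $\Lambda u=0$. A ``critical point'' will always mean a critical point on some $O_k$.

The triples $(Z,P,\Lambda)$ with $Z\in O_k$ and (\ref{eq:crit}) form a vector bundle $\cC_k$ over $O_k$. It is irreducible of dimension $2d$, and it projects to the $\xi$-space by $X=P+W^{-1}\Lambda W^{-1}$. The regular points of this projection are the nondegenerate critical points. By dimension, a proper closed subset of $\cC_k$ has no point over a generic $\xi$.

\begin{lemma}\label{lm:generic}
\begin{enumerate}
\item For generic $\xi$ there are $N_{m,k}$ critical points on $O_k$, with $1\le N_{m,k}<\infty$. They are nondegenerate, satisfy $\rank P=m-k$, and are conjugate over $K$ as algebraic functions of $\xi$.
\item For generic $\xi_1,\xi_2$ of sizes $m_1,m_2$, every direct sum of their critical points is a nondegenerate critical point for $\xi_1\oplus\xi_2$. Hence $R_{m_1+m_2}\ge R_{m_1}R_{m_2}$ and $N_{m+1,k}\ge N_{m,k}$.
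\item $N^\RR_{2m,2k}\ge N^\CC_{m,k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a triple {\em positive} if it is Hermitian with $Z\ge0$, $P\ge0$, $\Lambda>0$. There the second order term of $\varphi|_{O_k}$ is
\[
\tr\big(W^{-1}\Lambda W^{-1}\eta W^{-1}\eta\big)+\tr\big(P\eta Z^+\eta\big),
\]
where $Z^+$ is the Moore--Penrose inverse. This is positive definite on Hermitian $\eta$, so positive triples are nondegenerate. Part {\it(i)} now follows from the irreducibility of $\cC_k$.

Direct sums of positive triples are positive. Hence the pairs with a degenerate sum form a proper closed subset of the irreducible variety $\cC_{k_1}\times\cC_{k_2}$. This proves {\it(ii)}, as nondegenerate critical points persist when $\xi$ is perturbed.

For {\it(iii)}, apply the same argument to the complexification of the map $A+iB\mapsto\left(\begin{smallmatrix}A&-B\\B&A\end{smallmatrix}\right)$ from Hermitian to real symmetric matrices. It is conjugate to $Z\mapsto Z\oplus Z^T$, so it preserves (\ref{eq:crit}) and positivity, and it doubles ranks.
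\end{proof}

Let $Z_\alpha(\xi)$, $\alpha=1,\dots,R_m$, be the generic critical points, and let $\varphi_\alpha=\varphi(Z_\alpha)$. The $\varphi_\alpha$ are algebraic functions, homogeneous of degree $1$. They are distinct, because criticality gives
\begin{equation}\label{eq:envelope}
\partial_X\varphi_\alpha=Z_\alpha,\qquad\partial_\Lambda\varphi_\alpha=U_\alpha .
\end{equation}

We will twice use a quadratic limit of $\varphi$. If $X=\Lambda+\varepsilon B$, then
\begin{equation}\label{eq:quad}
\varphi(\varepsilon Z)=\varepsilon^2\psi_\varepsilon(Z),\qquad
\psi_\varepsilon(Z)=\tr\big(BZ+\Lambda Z^2(I+\varepsilon Z)^{-1}\big).
\end{equation}
The gradient of $\psi_0$ is $P=B+\Lambda Z+Z\Lambda$.

\section{Proofs and analysis}\label{sec:proofs}

We bound the rank from above in \S\ref{sec:upper} and construct a basis of formal solutions in \S\ref{sec:formal}. Laplace's method then shows in \S\ref{sec:lower} that the system is minimal. The critical points are counted in \S\ref{sec:growth}.

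\subsection{Proof of Theorem \ref{th:system}}

Let $f(S,\Lambda)$ be the density of $S=Y^*Y$, regarded as a distribution on all Hermitian matrices. A Gaussian integral gives its Laplace transform
\[
\hat f=\mathrm{E}\,e^{-\tr ZS}=(\det W)^{-\nu}e^{\tr\Lambda U}.
\]
Under this transform $\partial_S$ and $\partial_\Lambda$ act as multiplication by $Z$ and $U$. As $ZU+Z+U=0$, the operator $\cA$ annihilates $f$. The transform of $Sf$ is $-\partial_Z\hat f=(\nu W^{-1}+W^{-1}\Lambda W^{-1})\hat f$. Multiplying on the left by $Z$ and using $ZW^{-1}=-U$, we get
\begin{equation}\label{eq:dens}
\partial_S(Sf)=-\,{:}\,\nu\,\partial_\Lambda+\partial_\Lambda\Lambda(I+\partial_\Lambda)\,{:}\,f .
\end{equation}

Let $\chi(P)$ be the indicator of the Hermitian matrices with fewer than $j$ negative eigenvalues, so that $F_j=\chi*f$. Then $\cA F_j=0$. As in \cite{Oaku}, we use the annihilators of the indicator. Its invariance under $P\mapsto gPg^*$ gives $(\partial\chi)P=P\,\partial\chi=0$ as distributions. Writing $X=P+S$ in the convolution, we obtain
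\[
(\partial_XF_j)X=\big((\partial\chi)P\big)*f+(\partial\chi)*(Sf)=\chi*\partial_S(Sf).
\]
All convolutions exist, since $f$ and its $\Lambda$-derivatives decay exponentially. Now (\ref{eq:dens}) gives $\cB F_j=0$. Reversing the order of all matrix products gives $\cB'F_j=0$. \qed

\subsection{The holonomic system}\label{sec:upper}

We use two published results on algebraic $\cD$-modules.
\begin{itemize}
\item If a connected linear algebraic group acts on a smooth variety with finitely many orbits, then every equivariant coherent $\cD$-module is regular holonomic \cite[Theorem 11.6.1]{HTT}.
\item The Fourier transform of a regular holonomic module $\mathcal N$ on a vector space is holonomic. Its rank is the number of points of the characteristic variety of $\mathcal N$ over a generic covector, counted with the multiplicities of $\mathcal N$ (Ito and Takeuchi \cite[Theorem 1.2]{IT}).
\end{itemize}

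\begin{proposition}\label{pr:upper}
The system of Theorem \ref{th:system} is holonomic of rank at most $R_m$.
\end{proposition}
\begin{proof}
Apply the anti-isomorphism of Weyl algebras
\[
X\mapsto\partial_Z,\quad\Lambda\mapsto\partial_U,\quad\partial_X\mapsto Z,\quad\partial_\Lambda\mapsto U,
\]
treating $Z,U$ as independent variables. This is the Fourier transform combined with the passage to right modules. The entries of $\cA$ become generators of the ideal of the smooth closed subvariety
\[
\cY=\{(I+Z)(I+U)=I\}\cong\{Z\in\VV:\det W\ne0\}.
\]
Take any matrices $a,b$, with $b=a^T$ in the real case, where $\cB'=\cB^T$. Then $\tr(a\cB+b\cB')$ becomes $v+\nu\tr((a+b)U)$, where $v$ is the vector field
\begin{equation}\label{eq:field}
v(Z)=aZ+Zb,\qquad v(U)=(I+U)aU+Ub(I+U).
\end{equation}
This field is tangent to $\cY$, and there $v(\log\det W)=-\tr((a+b)U)$. So the transformed module is obtained from $\mathcal N_0=\cD_\VV/\sum_v v\,\cD_\VV$ in three steps: restriction to $\det W\ne0$, twisting by a power of $\det W$, and direct image under $\cY\subset\VV\times\VV$.

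The module $\mathcal N_0$ is equivariant for the action $Z\mapsto gZh$, with $h=g^T$ in the real case. The orbits are classified by rank. Hence $\mathcal N_0$ is regular holonomic, and the three steps preserve this property.

The symbols of the fields $v$ are the equations $ZP=PZ=0$. They define the union of the conormal bundles of the orbits. At $Z=\diag(z,0)$, $P=\diag(0,Q)$, with $z$ and $Q$ invertible, their linearization is
\[
dP_{11}=0,\quad dZ_{22}=0,\quad dZ_{12}\,Q+z\,dP_{12}=0,\quad Q\,dZ_{21}+dP_{21}\,z=0 .
\]
This has rank $d$, so every multiplicity is at most $1$. After the direct image the conormal bundles become the varieties $\cC_k$. They have $R_m$ points over a generic $\xi$.
\end{proof}

\subsection{Formal solutions}\label{sec:formal}

Below, an integral $\int e^{s\Phi}\omega$ denotes the formal stationary phase series, as $s\to\infty$, at a nondegenerate critical point of $\Phi$. It is defined up to sign, is independent of coordinates, and may be computed iteratively. It commutes with differentiation in parameters and vanishes on exact forms.

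Take a generic critical point on $O_k$. Its upper left $k\times k$ block $z$ is invertible. Near this point $O_k$ is defined by the vanishing of $\hat Z=Z_{22}-Z_{21}z^{-1}Z_{12}$. Introduce a multiplier $Q$ of size $m-k$, symmetric in the real case, and put
\begin{equation}\label{eq:Phi}
\Phi=\varphi(Z)-\tr(Q\hat Z),\qquad\omega=(\det z)^{-p}(\det Q)^{\theta k}\,dZ\,dQ .
\end{equation}
After a $Z$-dependent shift of $Q$, the phase $\Phi$ is the sum of $\varphi|_{O_k}$ and a nondegenerate quadratic form in $(\hat Z,Q)$. At the critical point of $\Phi$ we have $Q=P_{22}$, which has the same rank as $P$ and so is invertible. Define
\begin{equation}\label{eq:formal}
y_\alpha(\xi)=\int e^{\Phi}(\det W)^{-\nu}\omega=e^{\varphi_\alpha}(a_0+a_1+\cdots),
\end{equation}
where the large parameter enters through $(\xi,Q)\mapsto(s\xi,sQ)$. The $a_i$ are homogeneous algebraic functions with decreasing degrees in $\frac12\mathbb Z$, and $a_0\ne0$.

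\begin{lemma}
Each $y_\alpha$ solves the system of Theorem \ref{th:system}.
\end{lemma}
\begin{proof}
Under the integral, $\partial_X$ and $\partial_\Lambda$ act as $Z$ and $U$. So $\cA y_\alpha=0$, and $\tr(a\cB+b\cB')$ multiplies the integrand by $v(\varphi-\nu\log\det W)$, with $v$ from (\ref{eq:field}). Direct computation gives
\[
v(\hat Z)=a'\hat Z+\hat Zb',\qquad a'=a_{22}-Z_{21}z^{-1}a_{12},\quad b'=b_{22}-b_{21}z^{-1}Z_{12}.
\]
Extend $v$ by $v(Q)=-b'Q-Qa'$. Then $v$ preserves $\tr(Q\hat Z)$ and $\det(Q\hat Z)$. It also preserves
\[
\omega=\det(Q\hat Z)^p\cdot\frac{dZ}{(\det Z)^p}\cdot\frac{dQ}{(\det Q)^{p-\theta k}},
\]
because the last two factors are the invariant volume forms in sizes $m$ and $m-k$. So the new integrand is the Lie derivative of the old one, and it is exact.
\end{proof}

We place these series in a differential field. Let $\mathbf k$ be an algebraic closure of the field $K^0$ of homogeneous rational functions of degree $0$, and let $\FF_0=\mathbf k(((\tr X)^{-1/2}))$. Let $\Gamma$ be the additive group generated by the $\varphi_\alpha$. Let $\FF$ be the fraction field of the Laurent polynomial ring $\FF_0[e^\gamma:\gamma\in\Gamma]$. All partial derivatives act on $\FF$. Put
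\[
\vartheta_0=\tr(X\partial_X+\Lambda\partial_\Lambda),\qquad\vartheta_1=\tr(X\partial_X).
\]

\begin{lemma}\label{lm:const}
Let $\vartheta\in\{\vartheta_0,\vartheta_1\}$. Every $f\in\FF$ with $\vartheta f=0$ lies in the field generated over $\FF_0$ by the $e^\gamma$ with $\vartheta\gamma=0$. The common constants of all partial derivatives on $\FF$ are $\CC$.
\end{lemma}
\begin{proof}
Write $f=a/b$ with coprime Laurent polynomials, where $b$ has constant term $1$. Then $\vartheta b=hb$ for a Laurent polynomial $h$. Comparing Newton polytopes gives $h\in\FF_0$, and comparing constant terms gives $h=0$. So every coefficient $c_\gamma$ of $a$ or $b$ satisfies $\vartheta c_\gamma+(\vartheta\gamma)c_\gamma=0$. Since $\vartheta$ preserves degrees and $\vartheta\gamma$ has degree $1$, either $c_\gamma=0$ or $\vartheta\gamma=0$. The last claim follows because $\vartheta_0\gamma=\gamma$.
\end{proof}

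The $y_\alpha$ are linearly independent. By Proposition \ref{pr:upper}, the system therefore has rank exactly $R_m$, and its solution space is $\cS=\bigoplus_\alpha\CC y_\alpha$. The $y_\alpha$ and their derivatives generate a Picard--Vessiot field $E\subset\FF$ over $K$.

We use the standard facts of \cite[Chapter 1 and Appendix D]{PS}. The field $E$ is unique up to isomorphism. Its differential Galois group $G\subset GL(\cS)$ is algebraic and has fixed field $K$. Every differential $K$-isomorphism between intermediate fields extends to an element of $G$. By uniqueness we may identify $\cS$ with the space of holomorphic solutions near any general point, so that $F_j\in\cS$.

Two groups of automorphisms of $\FF$ supply elements of $G$.
\begin{itemize}
\item The {\em exponential torus} $T=\mathrm{Hom}(\Gamma,\CC^*)$ acts by $e^\gamma\mapsto t(\gamma)e^\gamma$. The $y_\alpha$ are its eigenvectors, with the distinct weights $\varphi_\alpha$.
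\item The group $\Gal(\mathbf k/K^0)$ permutes the lines $\CC y_\alpha$ as it permutes the critical points.
\end{itemize}

\subsection{Proof of Theorem \ref{th:rank}}\label{sec:lower}

Let $\cS_j$ be the linear span of the orbit $GF_j$.

\begin{proposition}\label{pr:span}
If $\rank Z_\alpha\le\max(j,\,m-j+1)$, then $y_\alpha\in\cS_j$.
\end{proposition}
\begin{proof}
Being $T$-stable, $\cS_j$ is spanned by some of the $y_\alpha$. Let $\mathcal L=\sum_ic_i(\xi)\vartheta_0^i$ be the monic Wronskian operator of order $\dim\cS_j$ that annihilates them. Its coefficients are $G$-invariant, so they lie in $K$. Clear the denominators, and let $\Pi(\tau,\xi)$ be the homogeneous part of highest degree of $\sum_ic_i(\xi)\tau^i$. If $y_\alpha\in\cS_j$, then $\mathcal Ly_\alpha=0$ gives $\Pi(\varphi_\alpha,\xi)=0$. Since $\deg_\tau\Pi\le\dim\cS_j$, these $\varphi_\alpha$ are all the roots of $\Pi$.

Let $f$ be $F_j$ or $1-F_j$, and suppose that $f\in\cS_j$. For positive definite $X,\Lambda$,
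\[
f(s\xi)=(s/\pi)^{\nu m}\int_\Omega e^{-s|Y-M|^2}dY ,
\]
where now the integral is an ordinary one. The domain $\Omega$ is given by $\sigma_j(YX^{-1/2})\le1$, respectively $\ge1$, with $\sigma_j$ the $j$th largest singular value. It is the closure of its interior. So, as $s\to\infty$, the moments of $|Y-M|^2$ for the normalized integrand tend to the powers of $\rho=\min_\Omega|Y-M|^2$. Thus $s^{-i}(s\partial_s)^if(s\xi)/f(s\xi)\to(-\rho)^i$, and $\mathcal Lf=0$ gives
\begin{equation}\label{eq:rho}
\Pi(-\rho,\xi)=0 .
\end{equation}
For $f=F_j$ and $\Lambda<X$ we have $\rho=0$. Hence $\cS_j$ contains the solution $1$, which belongs to the critical point $Z=0$. So both choices of $f$ are admissible.

Take $X=I$ and a diagonal $M$ with distinct positive singular values, none equal to $1$. If $1\le k\le m-j+1$, take $f=F_j$ and let exactly $j-1+k$ of them exceed $1$. If $1\le k\le j$, take $f=1-F_j$ and let exactly $j-k$ of them exceed $1$. By von Neumann's trace inequality and its equality case, the point $Y$ of $\Omega$ nearest to $M$ is unique, and it is obtained by replacing exactly $k$ singular values by $1$. Hence $P=X-Y^*Y$ has rank $m-k$, and $M=Y(I+Z)$ with $Z\in O_k$.

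For nearby $\xi$, a minimizer $Y$ is close to this one. The map $Y\mapsto P=X-Y^*Y$ is a submersion there, and $\Omega$ is the preimage of a union of congruence classes. Lagrange multipliers on the class of $P$ give a Hermitian $Z$ with $ZP=0$ and $M=Y(I+Z)$. By continuity $\rank Z\ge k$ and $\rank P\ge m-k$, so $Z\in O_k$. As $Y^*Y=W^{-1}\Lambda W^{-1}$, the point $Z$ is critical, and
\[
-\varphi(Z)=\tr\big(Y^*Y(-Z-W+W^2)\big)=|YZ|^2=\rho .
\]
By (\ref{eq:rho}), the function $\Pi(\varphi,\xi)$ vanishes on a subset of $\cC_k$ with Zariski dense projection. So it vanishes on all of $\cC_k$.
\end{proof}

For $j=1$ and $j=m$ we get $\cS_j=\cS$. An operator over $K$ that annihilates $F_j$ then annihilates all solutions of the system, and so it belongs to the ideal of the system. This proves Theorem \ref{th:rank}. \qed

\subsection{Proof of Theorem \ref{th:growth}}\label{sec:growth}

Clearly $N_{m,0}=1$. For $k=m$ the equation is $(XW)^2=X\Lambda$. It has $2^m$ solutions $W=X^{-1}g(X\Lambda)$, with polynomials $g$, and these are symmetric in the real case.

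For $k=1$ and generic $\xi$, consider the smooth plane curve
\[
\det(wX-\Lambda-\mu I)=0
\]
of degree $m$. If $u,v$ are the right and left null vectors at one of its points, then $v^TXu\,dw=v^Tu\,d\mu$. A generic critical point has $\tr Z\ne0$, so it has the form $Z=(w-1)uv^T/v^Tu$, and
\[
\varphi=(1-1/w)\;v^T(wX-\Lambda)u\,/\,v^Tu .
\]
Criticality in $u,v$ gives a point of the curve. Criticality in $w$ then says that the differential of $h=(1-1/w)\mu$ vanishes there.

Conversely, let $\mu\,dw+w(w-1)\,d\mu=0$ at a point with $w\ne0,\infty$. Then $w\ne1$, since $X-\Lambda$ has distinct non-zero eigenvalues. So $dw\ne0$, the eigenvalue $\mu$ of $wX-\Lambda$ is simple, and we obtain a critical point. The zero of $dh$ is simple because this critical point is nondegenerate. The function $h$ has $2m$ simple poles, over $w=0$ and $w=\infty$. Therefore $dh$ has $m(m-3)+4m=m^2+m$ zeros. This proves {\it(i)}.

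B\'ezout's inequality for (\ref{eq:cubic}) gives $R_m\le3^d$. The rest of {\it(ii)} follows from Lemma \ref{lm:generic} and the next estimate.

\begin{proposition}\label{pr:LR}
$N^\CC_{9q,6q}\ge(4/3)^{q^2}$ for every $q\ge1$.
\end{proposition}
\begin{proof}
Let $m=9q$ and $k=6q$. By (\ref{eq:quad}) it suffices to find that many nondegenerate critical points of $\psi_0$ on the matrices of rank $k$. For $\Lambda=\diag(\lambda_i)>0$, these are the regular points in a fibre of the map
\begin{equation}\label{eq:linmap}
(Z,P)\longmapsto(Z_{ij}-\kappa_{ij}P_{ij}),\qquad\kappa_{ij}=\frac1{\lambda_i+\lambda_j},
\end{equation}
defined on the conormal bundle (\ref{eq:crit}). The choice of $B$ selects the fibre.

For $D=\diag(d_i)$, the automorphism $(Z,P)\mapsto(D^{-1}ZD^{-1},DPD)$ replaces $\kappa_{ij}$ by $d_i^2d_j^2\kappa_{ij}$, up to a rescaling of the target. Split the indices into nine blocks of size $q$. For $i$ in block number $a$, put $\lambda_i=t^{4a}$ and $d_i^2=t^{2a+1/2}$. The new $\kappa_{ij}$ equal $t/2$ in the diagonal blocks and are $O(1/t)$ elsewhere. Divide the diagonal blocks of (\ref{eq:linmap}) by $-t/2$ and let $t\to\infty$. The limit map is
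\begin{equation}\label{eq:limit}
(Z,P)\longmapsto(\text{off-diagonal blocks of }Z,\ \text{diagonal blocks of }P).
\end{equation}
Regular points in a fibre of (\ref{eq:limit}) persist for large $t$, so it suffices to count them.

Let $\mathfrak b$ be the space of block diagonal matrices. Its dimension $9q^2$ equals the codimension of the matrices of rank $k$. Let $Z$ be a transversal intersection point of these matrices with a generic translate $B_0+\mathfrak b$. Then $(Z,0)$ is a regular point of (\ref{eq:limit}). Indeed, the tangent space at $Z$ is complementary to $\mathfrak b$, so the conormal space projects isomorphically onto $\mathfrak b$. All these points lie in one fibre.

To count them, identify matrices with their graphs in the Grassmannian $\mathrm{Gr}(m,2m)$. The closure of $\mathfrak b$ is $\mathrm{Gr}(q,2q)^9$. The rank condition says that the graph meets a generic $m$-plane in dimension $3q$, which is a Schubert condition for the $3q\times3q$ square. Let $\sigma_l$ be the Schur function of the $l\times l$ square. By Kleiman's transversality theorem \cite{Kleiman}, all intersection points are transversal and lie in the open strata. By the Whitney sum formula, their number is the Littlewood--Richardson coefficient $\langle\sigma_{3q},\sigma_q^9\rangle$.

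This coefficient is the multiplicity of $\det^{3q}$ in $L^{\otimes9}$, where $L$ is the $GL_{3q}$-module with character $\sigma_q$. The square $L\otimes L$ contains the module with highest weight $(q^{2q})$, which is $L^*\otimes\det^q$. Hence $L^{\otimes9}$ contains $\mathrm{End}(L^{\otimes3})\otimes\det^{3q}$. All partitions in $\sigma_q^3$ have at most $3q$ rows, so the multiplicity is at least $\langle\sigma_q^3,\sigma_q^3\rangle$.

We finish with a dimension count of the kind used in \cite{PPY}. Put $N=q^2$, and let $H$ be the product of the hook lengths of the $q\times q$ square. Their mean is $q$, so $H\le q^N$. For the first power sum $p_1$ we have $\langle\sigma_q^3,p_1^{3N}\rangle=(3N)!/H^3$ and $\langle p_1^{3N},p_1^{3N}\rangle=(3N)!$. By the Cauchy--Schwarz inequality,
\[
\langle\sigma_q^3,\sigma_q^3\rangle\ge\frac{(3N)!}{H^6}\ge\Big(\frac3e\Big)^{3N}>\Big(\frac43\Big)^N .\qedhere
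\]
\end{proof}

\section{The Galois group for $m\ge2$}\label{sec:galois}

A large rank does not by itself exclude a closed formula, as the factorized systems of \cite{VT} illustrate. Following Singer \cite{Singer}, we look for a simple subgroup of $G$ of large dimension. The use of the exponential torus to find one goes back to Ramis and Katz; see \cite{Katz,PS}. Throughout this section we fix $k$ with $1\le k\le m/2$.

\subsection{Transversal pairs}

Embed $O_k$ in $\VV\times\VV$ by $Z\mapsto(Z,U)$. Call $Z,Z'\in O_k$ {\em transversal} if the tangent spaces at these two points meet only in $0$. This means that no $\eta\ne0$ is tangent to $O_k$ at both points and satisfies
\begin{equation}\label{eq:trans}
W^{-1}\eta W^{-1}=W'^{-1}\eta W'^{-1}.
\end{equation}

\begin{lemma}\label{lm:pairs}
The ordered transversal pairs of generic critical points on $O_k$ form one orbit of $\Gal(\mathbf k/K^0)$. There are sets $\cI,\cJ$ of such critical points, with $|\cI|=N_{m-k,k}\ge2$ and $|\cJ|=2^k$, such that for all $\alpha,\alpha'\in\cI$ and $\beta,\beta'\in\cJ$:
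\begin{enumerate}
\item $Z_\alpha$ and $Z_\beta$ are transversal;
\item the differences $\varphi_\alpha-\varphi_\beta$ are pairwise distinct, and $\varphi_\alpha+\varphi_{\alpha'}\ne\varphi_\beta+\varphi_{\beta'}$;
\item the functions $\vartheta_1(\varphi_\alpha-\varphi_\beta)$ are not all zero.
\end{enumerate}
\end{lemma}
\begin{proof}
For a transversal pair, the linear conditions on $\xi$ that make both points critical are independent. So the triples $(Z,Z',\xi)$ form a vector bundle over an open subset of $O_k\times O_k$. It is irreducible, which gives the first claim.

Take $\xi_1\oplus\xi_2$, with generic $\xi_1,\xi_2$ of sizes $m-k$ and $k$. Let $\cI$ consist of the critical points $Z'\oplus0$ of rank $k$, and $\cJ$ of the critical points $0\oplus Z''$ of rank $k$. By Lemma \ref{lm:generic} they continue to nearby generic $\xi$, and $|\cI|\ge N_{k,k}\ge2$.

A vector $\eta$ tangent at both $Z'\oplus0$ and $0\oplus Z''$ has zero diagonal blocks. By (\ref{eq:trans}) its other two blocks intertwine $I+Z'$ and $I+Z''$. These matrices generically have no common eigenvalue, so $\eta=0$. This proves {\it(i)}.

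We check the other claims at $\xi_1\oplus\xi_2$ by (\ref{eq:envelope}). The gradients $Z'\oplus(-Z'')$ of the differences are distinct. An equality $\varphi_\alpha+\varphi_{\alpha'}=\varphi_\beta+\varphi_{\beta'}$ would give $Z''_{\beta'}=-Z''_\beta$ and $(I+Z''_\beta)^{-1}+(I-Z''_\beta)^{-1}=2I$. Then $(Z''_\beta)^2=0$, although $Z''_\beta$ is invertible. Finally, $\vartheta_1\varphi_\beta=\tr(X_2W'')-\tr X_2$ takes different values at the two solutions $\pm W''$ of $W''X_2W''=\Lambda_2$.
\end{proof}

\subsection{An Airy degeneration}

We now find a point where two transversal critical points coalesce.

\begin{lemma}\label{lm:fold}
For some $\xi_0\in\VV\times\VV$ there is a critical point $\diag(z,0)\in O_k$, with $z$ of size $k$ and $\rank P=m-k$, such that:
\begin{enumerate}
\item the kernel of the Hessian of $\varphi|_{O_k}$ is a line $\CC\delta$;
\item the third derivative of $\varphi|_{O_k}$ in the direction $\delta$ is not zero;
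\item the map $\eta\mapsto d^2U(\delta,\eta)$ is injective on the tangent space.
\end{enumerate}
\end{lemma}
\begin{proof}
We first treat $\psi_0$, where $d^2U(\delta,\eta)$ is replaced by $\delta\eta+\eta\delta$. Use blocks of sizes $k,k,m-2k$. Let $D=\diag(1,2,\dots,k)$, let $\zeta$ be a real positive definite matrix without zero entries, and let $\tau>0$ be small. Put $Z=\diag(\zeta^{-1},0,0)$, $P=\diag(0,\tau\zeta,\tau I)$, and
\[
\Lambda=\begin{pmatrix}D&-D&0\\-D&-\tau\zeta^2&0\\0&0&I\end{pmatrix},\qquad
\delta=\begin{pmatrix}I&I&0\\I&0&0\\0&0&0\end{pmatrix}.
\]
Choose $B$ so that the gradient at $Z$ is $P$. The tangent vectors are supported in the first block row and column. The second order term of $\psi_0$ is $\mathcal H(\eta)=\tr(\Lambda\eta^2+P\eta Z^+\eta)$. Its kernel consists of the $\eta$ for which
\[
\Lambda\eta+\eta\Lambda+Z^+\eta P+P\eta Z^+
\]
vanishes in the first block row and column. This holds for $\eta=\delta$.

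For $\tau=0$ the kernel equations give $\eta_{13}=0$ and $\eta_{31}=0$. For the $(i,j)$ entries $e,f,g$ of $\eta_{11},\eta_{12},\eta_{21}$ they read
\[
i(e-g)+j(e-f)=0,\qquad if=je,\qquad jg=ie .
\]
Hence $(i+j)(i-j)^2e=0$. So the kernel at $\tau=0$ is given by $\eta_{11}=\eta_{12}=\eta_{21}=y$, with $y$ diagonal. On this space the coefficient of $\tau$ in $\mathcal H$ is
\[
\tr(\zeta y\zeta y-\zeta^2y^2)=-\sum_{i<j}\zeta_{ij}^2(y_i-y_j)^2,
\]
which has rank $k-1$. This proves {\it(i)} for small $\tau>0$.

Along the curve of matrices of rank $k$
\[
Z+t\delta+\diag\big(0,\;t^2(\zeta^{-1}+tI)^{-1},\;0\big),
\]
the coefficient of $t^3$ in $\psi_0$ is $-2\tr(D\zeta)-\tau\tr\zeta^3<0$. This gives {\it(ii)}. On the first two blocks $\delta$ has the eigenvalues $(1\pm\sqrt5)/2$. So $\delta\eta+\eta\delta=0$ confines $\eta$ to the $(3,3)$ block, which gives {\it(iii)}.

Now keep $Z,P,\delta$ fixed and let $\varepsilon\ne0$ be small, again choosing $B$ to make the gradient equal to $P$. The requirement that $\delta$ lie in the kernel of the Hessian of $\psi_\varepsilon$ is a system of affine equations for $\Lambda$. By {\it(iii)} its linear part is surjective at $\varepsilon=0$, so it has a solution close to the $\Lambda$ above. The remaining conditions are open. By (\ref{eq:quad}), $\varepsilon Z$ is the required point.
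\end{proof}

Let $\mathfrak g$ be the Lie algebra of $G$.

\begin{proposition}\label{pr:airy}
If $Z_\alpha,Z_\beta\in O_k$ are transversal, then $y_\beta\in\mathfrak g\,y_\alpha$.
\end{proposition}
\begin{proof}
We work near the point of Lemma \ref{lm:fold}. By the Morse lemma with parameters and the normal form of Chester, Friedman and Ursell \cite{CFU}, there are local coordinates in which the phase (\ref{eq:Phi}) is
\[
\Phi=h(\xi)+\tfrac13t^3-u(\xi)\,t+\textstyle\sum_it_i^2,\qquad u(\xi_0)=0 .
\]
Here $du\ne0$, because varying $X$ varies the derivative of $\varphi$ along $\delta$. For $u\ne0$ we get two critical points $Z_\pm$, at $t=\pm\sqrt u$, and $(Z_+-Z_-)/\sqrt u$ tends to a non-zero multiple of $\delta$. They are transversal near $\xi_0$. Otherwise, dividing (\ref{eq:trans}) by $\sqrt u$ and passing to a limit of unit vectors $\eta$ would contradict Lemma \ref{lm:fold}{\it(iii)}. By the first claim of Lemma \ref{lm:pairs} and conjugation in $G$, it suffices to treat the corresponding solutions $y_\pm$.

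Let $A_i^\pm=\int t^ie^{s(t^3/3-ut)}dt$ be the formal integral at $t=\pm\sqrt u$. Then
\[
\partial_uA_0^\pm=-sA_1^\pm,\qquad\partial_uA_1^\pm=-suA_0^\pm .
\]
The amplitude in (\ref{eq:formal}) is holomorphic at our point, since $z$ and $Q$ are invertible. Integrate over the $t_i$. Then repeatedly divide the amplitude by $t^2-u$ and integrate by parts. For every partial derivative $\partial^J$ this gives
\begin{equation}\label{eq:airy}
(\partial^Jy_\pm)(s\xi)=s^{\kappa}e^{sh}\big(a_JA_0^\pm+b_JA_1^\pm\big),\qquad a_J,b_J\in\cO[[1/s]].
\end{equation}
Here $\cO$ is the ring of holomorphic functions near $\xi_0$, and $\kappa,a_J,b_J$ do not depend on the sign.

Let $\Psi$ be a differential polynomial over $\CC[\xi]$ with $\Psi(y_+)=0$. We claim that $\Psi(y_++cy_-)=0$ for all $c\in\CC$. As $T$ rescales $y_+$ non-trivially, we may assume that $\Psi$ is homogeneous, of degree $l$ say. Substituting (\ref{eq:airy}) gives
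\[
\sum_ic_i\,(A_0^+)^i(A_1^+)^{l-i}=0,\qquad c_i\in\cO((1/s)).
\]
Expand the $c_i$ in $u$ and in complementary local coordinates. Give $u$ the weight $2$ and $s$ the weight $-3$, so that $A_i^+$ is homogeneous of weight $i+1$. Fix a weight and a monomial in the complementary coordinates. The corresponding part of the relation has finitely many terms, because the powers of $s$ are bounded above.

That part is a polynomial relation over $\CC(s^{2/3}u)$ between the non-zero solution $s^{1/3}A_0^+$ of the Airy equation and its derivative. The Airy equation has Galois group $SL_2$ \cite{PS}, so these two are algebraically independent. Hence all $c_i$ vanish. By (\ref{eq:airy}) the same $c_i$ occur when $A^+_i$ is replaced by $A_i^++cA_i^-$, and the claim follows.

Conversely, suppose that $\Psi(y_++cy_-)=0$ for one $c\ne0$. The values $\varphi_\pm$ are not proportional. Indeed, by (\ref{eq:envelope}) the points $Z_\pm$ would have the same constant ratio, and their common non-zero limit would force this ratio to be $1$. So $T$ can fix $y_+$ and multiply $y_-$ by infinitely many factors. Therefore $\Psi(y_+)=0$.

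Thus $y_+$ and $y_++cy_-$ satisfy the same differential relations over $K$, and some element of $G$ maps the first to the second. The orbit $Gy_+$ contains the line $y_++\CC y_-$, so its tangent space $\mathfrak gy_+$ contains $y_-$.
\end{proof}

\subsection{A large simple subgroup}

Let $H\subset G$ be the subgroup fixing all $\vartheta_1$-constants of $E$. It is closed and normal.

\begin{proposition}\label{pr:simple}
There is a connected almost simple subgroup $G'\subset H$ with
\[
\dim G'\ge2^{k+1}N_{m-k,k}+2
\]
that acts non-trivially on every $\cS_j$.
\end{proposition}
\begin{proof}
Choose a maximal torus $\widetilde T\supset T$ and a Levi subgroup of $G^\circ$ containing it. The weights of $T$ are distinct, so each $y_\alpha$ is an eigenvector of $\widetilde T$. Its weight $\mu_\alpha$ restricts to $\varphi_\alpha$.

Let $\alpha\in\cI$ and $\beta\in\cJ$. By Proposition \ref{pr:airy} there are $e,e'\in\mathfrak g$ with $ey_\beta=y_\alpha$ and $e'y_\alpha=y_\beta$. Passing to a weight component, we may assume that $e$ has the weight $r_{\alpha\beta}=\mu_\alpha-\mu_\beta$. The Lie algebra of the unipotent radical acts by zero on the composition factors of $\cS$. It does not contain $e$, since $e'e$ is not nilpotent. Hence $r_{\alpha\beta}$ is a root of the Levi subgroup.

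For $\alpha\ne\alpha'$ and $\beta\ne\beta'$ we have
\[
r_{\alpha\beta}+r_{\alpha'\beta'}-r_{\alpha\beta'}-r_{\alpha'\beta}=0 .
\]
Roots of different simple factors span independent subspaces. If these four roots did not belong to one factor, the four terms would cancel in pairs. Lemma \ref{lm:pairs}{\it(ii)} excludes this. As $|\cI|,|\cJ|\ge2$, all $r_{\alpha\beta}$ are roots of one simple factor $G'$. By the same lemma, the $2|\cI||\cJ|$ roots $\pm r_{\alpha\beta}$ are distinct. In particular $G'$ has rank at least $2$, and the dimension bound follows.

By Lemma \ref{lm:const}, $H$ contains the subtorus of $T$ that is trivial on $\{\gamma\in\Gamma:\vartheta_1\gamma=0\}$. By Lemma \ref{lm:pairs}{\it(iii)}, some $r_{\alpha\beta}$ is non-trivial on this subtorus. The corresponding root vector of $G'$ is then a commutator with an element of the ideal $\mathrm{Lie}\,H$, so it lies in that ideal. By simplicity, $G'\subset H$.

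Finally, $k\le\max(j,m-j+1)$, so $y_\alpha,y_\beta\in\cS_j$ by Proposition \ref{pr:span}. The group $G'$ cannot fix both vectors, because the difference of their weights is one of its roots.
\end{proof}

\subsection{Proof of Theorem \ref{th:closed}}

An indefinite integral solves an equation of order $2$, and (\ref{eq:rbound}) fails for $r\le2$. So it suffices to treat $F_j$. Suppose that $F_j$ is solvable in order $r$, with $r^2<\dim G'$.

Pass to the field $\cM$ of meromorphic germs at a general point of the polydisc. There the map (\ref{eq:param}) is a submersion, and our system and the finitely many equations defining the chain are non-singular. So $E$ embeds in $\cM$, with $\vartheta_1$ acting as $x\,\partial/\partial x$. Enlarge the chain by adjoining at each step all solutions of the equation in question.

The field $C$ of germs independent of $x$ is algebraically closed in $\cM$. We may therefore extend the constants of all these fields to an algebraic closure $\overline C$. Now $K_0=\overline C(x)=K\overline C$. Each $K_{i+1}/K_i$ is an ordinary Picard--Vessiot extension, possibly finite, of transcendence degree at most $r^2$.

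The field $EK_i$ is generated over $K_i$ by a fundamental matrix of our system in the variable $x$. So it is an ordinary Picard--Vessiot extension of $K_i$. Let $G_i\subset GL_{R_m}(\overline C)$ be its Galois group. By the Galois correspondence for $EK_{i+1}/K_i$, the group $G_{i+1}$ is normal in $G_i$, and $G_i/G_{i+1}$ is a quotient of $\Gal(K_{i+1}/K_i)$. Hence
\[
\dim G_i/G_{i+1}\le r^2 .
\]

The fields $E$ and $\overline C$ are linearly disjoint over the $\vartheta_1$-constants of $E$. So every element of $H$ extends to $E\overline C$ as the identity on $\overline C$, which gives $H\subset G_0$. For $g\in G$, the conjugate $gG'g^{-1}$ lies in $H$. Its Zariski closure over $\overline C$ is a connected almost simple subgroup of $G_0$ of dimension greater than $r^2$. Every homomorphism from it to $G_i/G_{i+1}$ is trivial. By induction it lies in $G_L$, and so it fixes $F_j\in K_L$.

Thus $G'$ fixes $g^{-1}F_j$ for all $g\in G$. It acts trivially on $\cS_j$, contrary to Proposition \ref{pr:simple}. This proves (\ref{eq:rbound}).

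For $k=1$, Theorem \ref{th:growth} turns (\ref{eq:rbound}) into $r^2\ge(2m-1)^2+1$, so $r\ge2m$. If $q=\lfloor m/30\rfloor\ge1$, take $k=6q$ in the complex case and $k=12q$ in the real case. Proposition \ref{pr:LR} and Lemma \ref{lm:generic} then give $N_{m-k,k}\ge(4/3)^{q^2}$. \qed

\end{document}
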